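# The Exact Value of Data Augmentation for Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much artificial data can improve the estimation of an inverse covariance matrix when the dimension is proportional to the sample size, and we construct an estimator that achieves this improvement. The estimator is a noncommutative polynomial in the real and artificial covariances, fitted from the data. It requires no commutation assumption and allows more variables than samples. Asymptotically, it is at least as accurate as every procedure built from matrix algebra, spectral functions and Gaussian sampling, even one tuned with knowledge of the truth. We prove that augmentation beats optimal nonlinear shrinkage if and only if it is not asymptotically free from the true covariance. With fewer variables than samples, the gain is proportional to an increment of free Fisher information. The usual practice of pooling real and artificial samples is optimal only for an inverse-Wishart model. Finally, for Gaussian data and a large class of unknown priors, our estimator attains the Bayes risk, so that no estimator of any kind does better.

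## 1 Introduction

Let $X=[X_1,\dots,X_n]\in\mathbb R^{d\times n}$ have i.i.d. centered columns with covariance $\Sigma$, and let $C_X=XX^\top/n$. We wish to estimate $\Sigma^{-1}$ when $d$ and $n$ are comparable. The error of an estimator $F$ is
$$\mathcal E(F)=d^{-1}\|F-\Sigma^{-1}\|_{\mathrm F}^2 .$$
Without further information, the benchmark is nonlinear shrinkage, which keeps the eigenvectors of $C_X$ and corrects its eigenvalues optimally [17, 18].

Data augmentation (DA) supplies artificial samples $G\in\mathbb R^{d\times m}$, obtained from a generative model or by transforming $X$. Morisset, Hardy and Durmus [19] studied the *pooled* estimator
$$R_{\mathrm{Aug}}=\big((1-\alpha)C_X+\alpha C_G+\lambda I\big)^{-1},\qquad C_G=GG^\top/m,\quad \alpha=m/(n+m). \tag{1}$$
They estimate its error from the data, up to an additive constant, when $d<n$ and the covariance added by the augmentation nearly commutes with $\Sigma$. This allows $\alpha$ and $\lambda$ to be tuned.

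Tuning (1) does not tell us what the artificial samples are worth. What is the best way to use them, and can it be learned from $X$? When does it improve on shrinkage, which needs no artificial samples? When is pooling the right choice? Since $C_X$, $C_G$ and $\Sigma$ do not commute, these questions cannot be answered by optimizing over eigenvalues. Our contributions are as follows.

- In Section 2, we construct an estimator $\hat\Theta$ that satisfies a non-asymptotic oracle inequality over noncommutative polynomials in $C_X$ and the matrices supplied by the augmentation. The ratio $d/n$ may exceed one.
- In Section 3, we show that no *matrix program* improves on $\hat\Theta$, and we identify the optimal error. We then give necessary and sufficient conditions for DA to beat shrinkage and for pooling to be optimal, together with a formula for the gain.
- In Section 4, we prove that $\hat\Theta$ is asymptotically optimal among all estimators under matrix-model priors, which it does not need to know.

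**Notation and convention.** We write $\gamma_n=d/n$, $\tau_d=d^{-1}\operatorname{tr}$ and $\|A\|_2^2=\tau_d(A^\top A)$. The operator norm is $\|A\|$. Unless stated otherwise, constants $c,C,K,K_0,\dots$ depend only on the parameters $\kappa,\eta,q$ introduced below. We set $\mathsf K=\{\Theta=\Theta^\top:\kappa^{-1}I\preceq\Theta\preceq\kappa I\}$. The Frobenius projection $\Pi$ onto $\mathsf K$ symmetrizes a matrix and clips its eigenvalues. The Wasserstein distance $W_2$ refers to the Frobenius norm.

### 1.1 Related work

**Data Augmentation.** The regularizing effect of DA goes back to Bishop [1]. The analysis of [19] has been continued for random feature regression in [20]. Both papers evaluate a prescribed use of the artificial samples. Chalvidal, Coeurdoux and Vanden-Eijnden [6] use a learned generative flow to move away from the sample eigenvectors and report empirical gains. Averaging over an exact symmetry group is studied in [26].

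**Precision Matrix Estimation.** Ledoit and Péché [17] found the optimal function of $C_X$, and Ledoit and Wolf [18] made it data-driven. Side information is usually incorporated through linear shrinkage towards one or several targets [3, 16]. Linear shrinkage is known to be optimal for inverse-Wishart covariances [5]. Our converse is in the spirit of the characterizations of Diaconis and Ylvisaker [9] and of Bożejko and Bryc [4].

The construction closest to ours is that of Bodnar, Derumigny and Parolya [2], who fit polynomials in $C_X$ alone using recursive moment estimates. Semerjian [25] uses polynomials of one matrix for additive denoising. Such estimators keep the sample eigenvectors, and Theorem 3 says exactly when this is suboptimal.

**Random Matrix Theory.** Février, Nica and Szpojankowski [11] interpret the denoising of a single matrix as a conditional expectation in free probability. We adopt this view and condition on several noncommuting matrices. Conjugate variables and free Fisher information are due to Voiculescu [28], as is the argument that a vanishing liberation gradient implies freeness [29]. The principle that convex multi-matrix models are governed by noncommutative functions comes from Guionnet and Shlyakhtenko [12] and, for conditional expectations, from Jekel [15]. We prove the constrained version that we need in Appendix E.

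## 2 Precision matrix estimation using noncommutative shrinkage

Fix $\kappa\ge2$, $\eta\in(0,1)$ and an integer $q$.

**H1 (Concentration of $X$).** $X=\Sigma^{1/2}Z$, where $Z$ has i.i.d. centered entries of variance one and sub-Gaussian norm at most $\kappa$. Moreover $\Sigma\in\mathsf K$, $n\ge2$ and $\eta\le d/n\le1/\eta$.

We describe the augmentation by a list $\Lambda=(\Lambda_1,\dots,\Lambda_q)$ of observed $d\times d$ matrices. Transposition permutes this list in a fixed way, which can always be arranged by appending the transposes.

**H2 (Stability of the augmentation).** There is a list $\bar\Lambda$, independent of $X$, with $\|\bar\Lambda_k\|\le\kappa$, such that with probability at least $1-p_n$,
$$\|\Lambda_k\|\le\kappa\quad\text{and}\quad\|\Lambda_k-\bar\Lambda_k\|_2\le\delta_n\qquad\text{for all }k.$$
We set $\varepsilon_n=\delta_n+\sqrt{\log n/n}$ and assume $\varepsilon_n\le1$.

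For example, $\Lambda_k$ may be the covariance $C_G$ of samples from any external generator. It may also be the matrix $\operatorname{diag}(C_X)$ produced by random masking, or the matrix of a flip or a shift. Appendix A gives details. No relation between $\Lambda$ and $\Sigma$ is assumed.

A *word* is a finite product of the letters $s,\ell_1,\dots,\ell_q,\sigma$. It is *observable* if it does not contain $\sigma$. We evaluate words by substituting $C_X,\Lambda_1,\dots,\Lambda_q,\Sigma$ for the letters. We write $|w|$ for the length of $w$ and $\langle w\rangle=\tau_d(w)$. The sum $\sum_{w=AsB}$ runs over the occurrences of $s$ in $w$, where $A$ and $B$ may be empty. A *polynomial* is a real combination $P=\sum_wc_ww$ of observable words, and we put $\|P\|_\rho=\sum_w|c_w|\rho^{|w|}$.

With $\psi(P)=\tau_d(\Sigma^{-1}P)$, we have
$$\mathcal E(P)=\|P\|_2^2-2\psi(P)+\|\Sigma^{-1}\|_2^2 .$$
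It therefore suffices to estimate the linear form $\psi$. When $d/n\le1-\eta$, we may use
$$\hat\psi(w)=(1-\gamma_n)\,\tau_d(C_X^{-1}w)+\gamma_n\sum_{w=AsB}\langle A\rangle\langle B\rangle . \tag{2}$$
This is the leading part of the Stein–Haff identity [13], which turns out to hold without Gaussianity.

For general $d/n$, we first estimate the trace of every word. Set $\hat m(w)=\langle w\rangle$ if $w$ is observable. Otherwise, write $w=w_1\sigma w_2$ at the first occurrence of $\sigma$, put $Q=w_2w_1$, and set
$$\hat m(w)=\hat m(sQ)-\gamma_n\sum_{Q=AsB}\hat m(\sigma A)\,\hat m(sB). \tag{3}$$
Each word on the right is shorter than $w$, or has the same length and fewer letters $\sigma$, so the recursion terminates. Extending $\hat m$ linearly, we define
$$\hat\psi(w)=\hat m\big(\pi_J(\sigma)w\big),\qquad \pi_J(x)=\kappa^{-1}\sum_{0\le j<J}(1-x/\kappa)^j . \tag{4}$$

With either choice of $\hat\psi$, our estimator is
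$$\hat\Theta=\Pi(\hat P),\qquad \hat P\in\operatorname*{argmin}_{\deg P\le\log n}\Big\{\|P\|_2^2-2\hat\psi(P)+3r_n\|P\|_\rho\Big\}. \tag{5}$$
We take $\hat P=0$ if there is no minimizer. For fixed $q$, this is a Lasso problem of size polynomial in $n$.

**Theorem 1.** *Assume H1 and H2. There are constants $\rho,C,c,c'>0$ such that the following holds. Use (4) with $J=\lfloor c'\log(1/\varepsilon_n)\rfloor$ and $r_n=C\varepsilon_n^{c}$. Then, with probability at least $1-p_n-Cn^{-2}$,*
$$\mathcal E(\hat\Theta)\le\inf_{\deg P\le\log n}\big\{\mathcal E(P)+5r_n\|P\|_\rho\big\}.$$
*If $d/n\le1-\eta$, the same bound holds for (2) with $r_n=C\varepsilon_n$.*

The proof, given in Appendix B, rests on the following approximate loop equations.

**Proposition 1.** *Assume H1 and H2. With probability at least $1-p_n-Cn^{-2}$, every letter has operator norm at most $K_0$, and every word $Q$ satisfies*
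$$\Big|\langle sQ\rangle-\langle\sigma Q\rangle-\gamma_n\sum_{Q=AsB}\langle\sigma A\rangle\langle sB\rangle\Big|\le K_0^{|Q|+1}\varepsilon_n . \tag{6}$$
*If $d/n\le1-\eta$, then on the same event $\|C_X^{-1}\|\le K_0$, and (2) satisfies $|\hat\psi(w)-\psi(w)|\le K_0^{|w|+1}\varepsilon_n$ for every observable word $w$.*

Equation (6) exchanges one $\Sigma$ for one $C_X$ without reordering the other factors, which is why no commutation is needed. Recursion (3) solves it for the unobserved term. We show that errors in this recursion grow only exponentially with the length of the word, so words of logarithmic length can be used.

## 3 The value of generic data augmentation

We now let $n\to\infty$ and compare $\hat\Theta$ with a much larger class of procedures.

**Definition 1.** A *matrix program* is a finite list of instructions that does not depend on $n$. Each instruction forms a new matrix from earlier ones by a real linear combination, a product, a transposition, or a map $A\mapsto f((A+A^\top)/2)$ with $f:\mathbb R\to\mathbb R$ continuous. The inputs are:

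- the matrices $I$, $C_X$ and $\Lambda_1,\dots,\Lambda_q$;
- finitely many scalar matrices $t_jI$, where the hyperparameter $t$ ranges over a fixed compact set;
- a finite list $\Xi$ of noise matrices, independent of $(X,\Lambda)$, whose joint law is invariant under simultaneous orthogonal conjugation, and whose operator norms are below a fixed constant with probability tending to one.

We denote the output by $F_t$.

This class contains the pooled estimator (1) when $C_G$ is in the list $\Lambda$ and $\lambda$ is bounded below. It contains nonlinear shrinkage of the pooled covariance, multi-target shrinkage, and shrinkage after whitening by a well-conditioned generator. It also contains any fixed number of rounds in which a Gaussian generator is fitted by a program and then sampled.

To describe the optimal error by a single number, we assume that the model has a limit.

**H3 (Convergence of the model).** $d/n\to\gamma$, and $\langle w\rangle$ converges in probability to a constant for every word $w$ in $\sigma,\ell_1,\dots,\ell_q$.

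For deterministic $\Lambda$, H3 always holds along a subsequence. By the GNS construction, the limits are the moments of elements, again denoted $\sigma$ and $\ell=(\ell_k)$, of a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\|x\|_2^2=\tau(x^*x)$, and $W^*(\cdot)$ for the generated von Neumann algebra.

Two subalgebras are *free* if every alternating product of their centered elements has trace zero [21]. Concretely, $\sigma$ is free from $\ell$ when a uniformly random rotation of $\Lambda$ would leave the limits in H3 unchanged.

Let $\mathrm{MP}(\gamma)$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. Adjoin an element $\omega$ with this law, free from $(\sigma,\ell)$, and put $s=\sigma^{1/2}\omega\sigma^{1/2}$. Let $\theta$ and $\theta_0$ be the conditional expectations of $\sigma^{-1}$ onto $W^*(s,\ell)$ and $W^*(s)$ respectively. These are orthogonal projections for $\|\cdot\|_2$. Define
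$$\mathcal E^*_{\mathrm{Aug}}=\|\sigma^{-1}-\theta\|_2^2,\qquad \mathcal E^*_X=\|\sigma^{-1}-\theta_0\|_2^2 .$$
The number $\mathcal E_X^*$ is the infimum over continuous $f$ of the limit of $\mathcal E(f(C_X))$, that is, the error of optimal nonlinear shrinkage.

**Theorem 2.** *Consider any sequence of models satisfying H1 and H2 with $\delta_n,p_n\to0$. For every matrix program,*
$$\mathcal E(\hat\Theta)\le\inf_t\mathcal E(F_t)+o_{\mathbb P}(1).$$
*If H3 also holds, then*
$$\mathcal E(\hat\Theta)\le\mathcal E^*_{\mathrm{Aug}}+o_{\mathbb P}(1)\qquad\text{and}\qquad\inf_t\mathcal E(F_t)\ge\mathcal E^*_{\mathrm{Aug}}-o_{\mathbb P}(1).$$

The infimum over $t$ is taken with knowledge of $\Sigma$, so it covers every tuning rule. The value of the augmentation is thus $\mathcal E_X^*-\mathcal E^*_{\mathrm{Aug}}$.

To compute it, recall from [28] that the *conjugate variable* $\mathcal J(s:\ell)$, when it exists, is the element of the $\|\cdot\|_2$-closure of $W^*(s,\ell)$ satisfying
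$$\tau\big(\mathcal J(s:\ell)\,w\big)=\sum_{w=AsB}\tau(A)\tau(B)\qquad\text{for all observable words }w.$$
It is the free analogue of a conditional score. The *free Fisher information* is $\Phi^*(s:\ell)=\|\mathcal J(s:\ell)\|_2^2$. We write $\mathcal J(s)$ and $\Phi^*(s)$ when there is no $\ell$.

**Theorem 3.** *Assume H1 to H3, with $\delta_n,p_n\to0$.*

*(i) (When augmentation helps.) $\mathcal E^*_{\mathrm{Aug}}<\mathcal E^*_X$ if and only if $\sigma$ is not free from $\ell$. This holds if and only if $\theta$ does not commute with $s$.*

*(ii) (By how much.) If $\gamma<1$, the conjugate variables exist, and*
$$\theta=(1-\gamma)s^{-1}+\gamma\,\mathcal J(s:\ell),\qquad \mathcal E^*_X-\mathcal E^*_{\mathrm{Aug}}=\gamma^2\big(\Phi^*(s:\ell)-\Phi^*(s)\big).$$

*(iii) (When pooling is optimal.) Let $a\ge0$, and let $D\in W^*(\ell)$ be positive and invertible. Then $\theta=(as+D)^{-1}$ if and only if $a<1/(1+\gamma)$ and*
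$$\sigma^{-1}=(1-a)\,D^{-1/2}\omega'D^{-1/2},$$
*where $\omega'$ is free from $\ell$ and has law $\mathrm{MP}\big(\gamma a/(1-a)\big)$.*

*(iv) (The commuting case.) If $\sigma$ commutes with a self-adjoint element of $W^*(\ell)$ whose law has no atoms, then $\mathcal E^*_{\mathrm{Aug}}=0$. In contrast, $(as+D)^{-1}$ has positive error whenever $a>0$.*

By (i), a generator need not be accurate to be useful. Any correlation $\tau(\sigma\ell_1)\ne\tau(\sigma)\tau(\ell_1)$, of either sign, gives a strict gain. Whenever there is a gain, the optimal estimator moves the sample eigenvectors.

Without $\ell$, the conjugate variable is a multiple of the Hilbert transform of the sample spectrum, and (ii) reduces to the formula of Ledoit and Péché [17]. Criterion (5) with the choice (2) can therefore be read as a free version of score matching [14].

In (iii), the estimator (1) corresponds to $\Lambda_1=C_G$, $a=1-\alpha$ and $D=\alpha\ell_1+\lambda$. Its limiting excess error is $\|(as+D)^{-1}-\theta\|_2^2$. This is positive unless the truth is, in the limit, an inverse-Wishart perturbation of $D$ with exactly the stated parameter.

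Part (iv) shows how large the loss from pooling can be. Suppose that the commutation condition of [19] holds in the limit, and that the added covariance has a limiting spectrum without atoms. Then $\hat\Theta$ is consistent, even when $d>n$.

Theorems 2 and 3 are proved in Appendices C and D.

## 4 Optimality among all estimators

To compare $\hat\Theta$ with arbitrary functions of the data, we must model what is known about $\Sigma$, since a constant estimator is perfect at one point. We condition on $\Lambda$ and place a prior on $\Sigma^{-1}$.

**H4 (Matrix-model prior).** The list $\Lambda$ is deterministic with $\|\Lambda_k\|\le\kappa$, and $\eta\le d/n\le1/\eta$. The matrix $\Theta=\Sigma^{-1}$ has a density proportional to
$$(\det\Theta)^{\zeta d}\exp\big(-d\operatorname{tr}V(\Theta,\Lambda)\big)\mathbf 1_{\mathsf K}(\Theta),$$
where $\zeta\ge0$ and the real noncommutative polynomial $V$ are fixed. The function
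$$\Theta\mapsto\operatorname{tr}V(\Theta,\Lambda)+\frac{n}{8\kappa^2d}\|\Theta\|_{\mathrm F}^2$$
is convex on $\mathsf K$. Given $\Sigma$, the columns of $X$ are i.i.d. $\mathrm N(0,\Sigma)$.

The convexity condition holds at every ratio $d/n$ if $\operatorname{tr}V$ is convex. This covers truncated Wishart priors and truncated Gaussian perturbations of the generator's precision matrix. It also holds for *every* polynomial $V$ once $n/d$ exceeds a constant depending only on $V$ and $\kappa$, because the Hessian of $\operatorname{tr}V$ is bounded on $\mathsf K$ uniformly in $d$.

**Theorem 4.** *Assume H4, and compute $\hat\Theta$ with $\delta_n=0$. Then*
$$\mathbb E\,\mathcal E(\hat\Theta)-\inf_T\mathbb E\,\mathcal E\big(T(X,\Lambda)\big)=\mathbb E\big\|\hat\Theta-\mathbb E[\Sigma^{-1}\mid X]\big\|_2^2\longrightarrow0,$$
*where the infimum is over all measurable estimators. If H3 holds under the prior, the Bayes risk converges to $\mathcal E^*_{\mathrm{Aug}}$.*

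The estimator $\hat\Theta$ uses neither $V$ nor $\zeta$. The proof, in Appendix E, approximates the posterior mean by a matrix program whose length does not depend on $d$, and then applies Theorem 2.

## 5 Conclusion

The optimal use of artificial samples is a conditional expectation onto the algebra generated by the real and artificial covariances, and it can be learned from one dataset. Freeness determines whether the samples help, and free Fisher information measures the gain when $d<n$.

Some limitations remain. The exponent $c$ in Theorem 1 is small, and we have not studied numerical performance. Optimality is proved among matrix programs in general, and among all estimators only under H4. It would be interesting to know for which non-convex priors the two notions of optimality differ.

## Appendix A. Justification of the hypotheses

**External generator.** Suppose that $G$ is independent of $X$ and that $\|C_G\|\le\kappa$ with probability $1-p_n$. Then $\Lambda_1=C_G$ satisfies H2 with $\bar\Lambda_1=C_G\mathbf 1_{\{\|C_G\|\le\kappa\}}$ and $\delta_n=0$. Nothing else is required of the law of $G$.

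**Fitted Gaussian generator.** Let $G=B^{1/2}Z'$, with $Z'$ standard Gaussian and $d/m$ bounded. Here $B\succeq0$ either satisfies H2 or is the output of a program. Then $C_G=B^{1/2}\Xi B^{1/2}$, with $\Xi=Z'Z'^\top/m$, is a program.

**Linear transformations.** The transformed data $TX$ have covariance $TC_XT^\top$. This is an observable word once the fixed bounded matrices $T$ and $T^\top$ are in the list.

**Noisy copies.** Let $G=X+BZ'$ with $B$ as above and $d\le n$. Write $X=\sqrt n\,C_X^{1/2}O^\top$, where $O\in\mathbb R^{n\times d}$ has orthonormal columns. Then
$$C_G=(C_X^{1/2}+B\Xi_1)(C_X^{1/2}+B\Xi_1)^\top+B\Xi_2B^\top,$$
where $\Xi_1=Z'O/\sqrt n$ and $\Xi_2=Z'(I-OO^\top)Z'^\top/n$. These are admissible noise matrices, so $C_G$ is a program.

**Masks.** After averaging over the augmentation, the masking and salt-and-pepper schemes of [19] give linear combinations of $C_X$, $\operatorname{diag}(C_X)$ and $I$. By Bernstein's inequality and a union bound, $\|\operatorname{diag}(C_X-\Sigma)\|\le C\sqrt{\log n/n}$ with probability at least $1-Cn^{-2}$. Hence H2 holds for large $n$, after enlarging $\kappa$.

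Resampling finitely many columns with replacement is not an instruction of Definition 1. However, by Jensen's inequality, the conditional expected error of a randomized estimator is at least the error of its conditional mean given $(X,\Lambda)$. Theorem 2 therefore bounds it from below whenever that mean is within $o_{\mathbb P}(1)$ of a program in $\|\cdot\|_2$. The conditional equivalents considered in [19] have this form.

## Appendix B. Proof of Theorem 1

### B.1 Proof of Proposition 1

We first evaluate all words at $\bar\Lambda$, and we condition on $\bar\Lambda$. Put $S_i=C_X-X_iX_i^\top/n$. Let $w^{(i)}$ be the word $w$ evaluated with $S_i$ in place of $C_X$, so that $w^{(i)}$ is independent of $X_i$.

For a suitable $K\ge\kappa$, we have $\|C_X\|\le K$ with probability at least $1-2e^{-n}$ [27, Theorem 4.4.5]. This implies $\|S_i\|\le K$ and $X_i^\top X_i/n\le K$.

Let $M$ be independent of $X_i$, and let $k\ge1$. The Hanson–Wright inequality [24], together with $\|M\|_{\mathrm F}\le\sqrt d\,\|M\|$, gives
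$$\mathbb P\Big(n^{-1}\big|X_i^\top MX_i-\operatorname{tr}(\Sigma M)\big|>C_k\|M\|\sqrt{\log n/n}\Big)\le2n^{-k}. \tag{7}$$
There are at most $2n^{\log(q+2)}$ words of length at most $\log n$. We may thus apply (7) simultaneously to all $i$ and all $M=A^{(i)}$ with $|A|\le\log n$, with failure probability $Cn^{-2}$. The difference $A-A^{(i)}$ is a sum of at most $|A|$ matrices of rank at most one and norm at most $K^{|A|}$. Therefore
$$\big|n^{-1}X_i^\top A^{(i)}X_i-\gamma_n\langle\sigma A\rangle\big|\le C(|A|+1)K^{|A|}\sqrt{\log n/n}. \tag{8}$$

Replacing the occurrences of $C_X$ by $S_i$ from left to right gives the exact identity
$$Q=Q^{(i)}+\frac1n\sum_{Q=AsB}A^{(i)}X_iX_i^\top B. \tag{9}$$
Hence
$$\frac{X_i^\top QX_i}{n}=\frac{X_i^\top Q^{(i)}X_i}{n}+\sum_{Q=AsB}\frac{X_i^\top A^{(i)}X_i}{n}\,\frac{X_i^\top BX_i}{n}.$$
Insert (8), use $|X_i^\top BX_i|/n\le K^{|B|+1}$, and average over $i$. For any matrix $B$, the average of $X_i^\top BX_i/n$ is exactly $\gamma_n\tau_d(C_XB)$. Dividing by $\gamma_n$ gives (6) for $|Q|\le\log n$, with words evaluated at $\bar\Lambda$.

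Suppose now that $d/n\le1-\eta$. By [23, Theorem 1.1], the smallest singular value of $Z$ with one column removed is at least $c\sqrt n$ with probability at least $1-Ce^{-cn}$. After enlarging $K$, we may thus assume $\|C_X^{-1}\|\le\|S_i^{-1}\|\le K$ for all $i$.

Put $h_i=X_i^\top C_X^{-1}X_i/n$. These numbers lie in $[0,1]$, their average is $\gamma_n$, and $C_X^{-1}X_i=(1-h_i)S_i^{-1}X_i$. By (9),
$$\frac{X_i^\top\Sigma^{-1}wC_X^{-1}X_i}{n}=(1-h_i)\frac{X_i^\top\Sigma^{-1}w^{(i)}S_i^{-1}X_i}{n}+\sum_{w=AsB}\frac{X_i^\top\Sigma^{-1}A^{(i)}X_i}{n}\,\frac{X_i^\top BC_X^{-1}X_i}{n}.$$
Apply (7) to $\Sigma^{-1}w^{(i)}S_i^{-1}$ and to $\Sigma^{-1}A^{(i)}$, and note that $S_i^{-1}-C_X^{-1}$ has rank at most one. As in (8), the two corresponding quadratic forms may be replaced by $\gamma_n\tau_d(wC_X^{-1})$ and $\gamma_n\langle A\rangle$. Averaging over $i$ yields
$$\gamma_n\psi(w)=\gamma_n(1-\gamma_n)\tau_d(wC_X^{-1})+\gamma_n^2\sum_{w=AsB}\langle A\rangle\langle B\rangle+O\big(C^{|w|+1}\sqrt{\log n/n}\big).$$

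On the event of H2, replacing $\bar\Lambda$ by $\Lambda$ changes any trace $\tau_d(Mw)$ by at most $\|M\|\,|w|K^{|w|-1}\delta_n$. This proves both claims for words of length at most $\log n$.

For a word of length $L>\log n$, the quantities to be bounded are trivially at most $C^{L+1}$, while $e^L\varepsilon_n\ge1$. Enlarging $K_0$ covers these words too. ∎

### B.2 Stability of the recursion

**Lemma 1.** *On the event of Proposition 1, $|\hat m(w)-\langle w\rangle|\le K_1^{|w|}\varepsilon_n$ for every word $w$, where $K_1\ge K_0$ is a constant.*

*Proof.* Put $c_0=\eta/63$ and $R=4K_0/c_0$. For a word of length $L\ge1$ containing $j$ letters $\sigma$, define the weight
$$M(w)=c_0\,3^jR^L/L^2 .$$
Then $M(w)\ge3^jK_0^L\ge|\langle w\rangle|$. We prove that $|\hat m(w)-\langle w\rangle|\le\varepsilon_nM(w)$ by induction on $L$ and then on $j$. The case $j=0$ is trivial.

For $j\ge1$, compare (3) with (6), using $\langle w\rangle=\langle\sigma Q\rangle$. There are three sources of error.

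- The remainder in (6) is at most $\varepsilon_nK_0^L\le\varepsilon_nM(w)/3$.
- The error in $\hat m(sQ)$ is at most $\varepsilon_nM(sQ)=\varepsilon_nM(w)/3$.
- The error in each product is at most $(2\varepsilon_n+\varepsilon_n^2)M(\sigma A)M(sB)$.

In each product, the lengths add up to $L$ and the numbers of letters $\sigma$ add up to $j$. Each value $l=|\sigma A|$ occurs at most once, and
$$\sum_{l=1}^{L-1}\frac1{l^2(L-l)^2}=\frac1{L^2}\sum_{l=1}^{L-1}\Big(\frac1l+\frac1{L-l}\Big)^2\le\frac7{L^2}.$$
The products therefore contribute at most $\eta^{-1}\cdot3\varepsilon_n\cdot7c_0M(w)=\varepsilon_nM(w)/3$. This closes the induction, and we take $K_1=3R$. ∎

### B.3 Conclusion of the proof

We have $\|\pi_J(\Sigma)-\Sigma^{-1}\|\le\kappa e^{-J/\kappa^2}$. Expanding $\pi_J$ into monomials and applying Lemma 1, the estimate (4) satisfies
$$|\hat\psi(w)-\psi(w)|\le K_1^{|w|}\big(\kappa e^{-J/\kappa^2}+(1+K_1)^J\varepsilon_n\big).$$
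Choose $c'=1/(2\log(1+K_1))$, $c=c'/\kappa^2$ and $\rho=K_1$. For $C$ large enough, $|\hat\psi(P)-\psi(P)|\le r_n\|P\|_\rho$ for every polynomial $P$. For the estimate (2), the same bound follows directly from Proposition 1.

The objective in (5), increased by $\|\Sigma^{-1}\|_2^2$, thus lies between $\mathcal E(P)+r_n\|P\|_\rho$ and $\mathcal E(P)+5r_n\|P\|_\rho$. It is coercive, so a minimizer exists, and $\mathcal E(\hat P)\le\mathcal E(P)+5r_n\|P\|_\rho$ whenever $\deg P\le\log n$. Since $\Sigma^{-1}\in\mathsf K$, applying $\Pi$ does not increase the error. ∎

## Appendix C. Proof of Theorem 2

### C.1 The limiting model

**Lemma 2.** *Let $\mathcal A=W^*(\sigma,\ell)$. For every product $Q=a_0sa_1\cdots sa_k$ with $a_i\in\mathcal A$,*
$$\tau(sQ)=\tau(\sigma Q)+\gamma\sum_{Q=AsB}\tau(\sigma A)\tau(sB). \tag{10}$$
*These equations determine all moments of $(s,\sigma,\ell)$ from those of $(\sigma,\ell)$, and also from those of $(s,\ell)$. Under H1 to H3 with $\delta_n,p_n\to0$, we have $\langle w\rangle\to\tau(w)$ in probability for every word $w$.*

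*Proof.* The $k$-th free cumulant of $\omega$ is $\gamma^{k-1}$, and mixed cumulants of $\omega$ and $\mathcal A$ vanish [21]. Let $Q'$ be a product of copies of $\omega$ and elements of $\mathcal A$. Expand $\tau(\omega Q')$ over noncrossing partitions.

Either the first $\omega$ is a singleton, or the next element of its block defines a splitting $Q'=A'\omega B'$. In the second case, $A'$ is partitioned on its own. Deleting the first $\omega$ then removes one factor $\gamma$ and leaves an arbitrary noncrossing partition of $\omega B'$. Hence
$$\tau(\omega Q')=\tau(Q')+\gamma\sum_{Q'=A'\omega B'}\tau(A')\tau(\omega B').$$
Taking $Q'=\sigma^{1/2}Q\sigma^{1/2}$ gives (10).

By cyclicity, (10) exchanges any one letter $s$ with $\sigma$, up to traces of shorter words. Both uniqueness claims follow by induction on the length and on the number of letters to be exchanged. The same induction applied to (6) gives the convergence. ∎

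### C.2 Free noise carries no information

**Lemma 3.** *Let $\mathcal M$ and $\mathcal B$ be free von Neumann subalgebras, and let $\mathcal N\subset\mathcal M$ be a unital von Neumann subalgebra. If $x\in\mathcal M$ is orthogonal to $\mathcal N$, then it is orthogonal to $W^*(\mathcal N,\mathcal B)$.*

*Proof.* A dense subspace of $W^*(\mathcal N,\mathcal B)$ is spanned by $\mathcal N$ and the products $y=a_0b_1a_1\cdots b_ka_k$, $k\ge1$. Here the $b_i\in\mathcal B$ are centered, and the $a_i\in\mathcal N$ are centered for $0<i<k$. The element $a_kx^*a_0$ is centered because $x\perp\mathcal N$. Freeness gives $\tau(x^*y)=\tau\big((a_kx^*a_0)b_1a_1\cdots b_k\big)=0$. ∎

**Lemma 4.** *Let $(S_n,\Lambda^{(n)},\Theta_n)$ be deterministic and uniformly bounded, with $S_n$ and $\Theta_n$ symmetric. Suppose that they converge in moments to $(s,\ell,\vartheta)$. Let $e$ be the squared distance from $\vartheta$ to $W^*(s,\ell)$. For every program and every $u>0$,*
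$$\mathbb P\Big(\inf_t\|F_t(S_n,\Lambda^{(n)},\Xi)-\Theta_n\|_2^2<e-u\Big)\longrightarrow0 .$$

*Proof.* By the Weierstrass theorem and induction over the instructions, a program can be approximated in operator norm by polynomials in its inputs and their transposes. The approximation is uniform in $d$ and over inputs of bounded norm.

Suppose that the probability stays bounded below along a subsequence. We may replace $\Xi$ by $O\Xi O^\top$, where $O$ is an independent Haar orthogonal matrix. By Fubini's theorem, we may then take $\Xi$ deterministic and bounded, keeping the probability bounded below. Pass to a further subsequence along which $(\Xi,\Xi^\top)$ converges in moments.

Two bounded deterministic families that converge in moments become asymptotically free when one is conjugated by $O$ [7]. The inputs and $\Theta_n$ thus converge in moments, in probability, to $(s,\ell,\xi,\vartheta)$ with $\xi$ free from $(s,\ell,\vartheta)$. By polynomial approximation, the error converges to $\|F_t(s,\ell,\xi)-\vartheta\|_2^2$, uniformly in $t$.

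Apply Lemma 3 to $\vartheta$ minus its projection onto $W^*(s,\ell)$. It shows that this limit is at least $e$ for every $t$, a contradiction. ∎

### C.3 Conclusion of the proof

Suppose that, for some $u>0$, the event $\mathcal E(\hat\Theta)>\inf_t\mathcal E(F_t)+u$ has probability at least $u$ along a subsequence. For large $n$, choose a realization of $(X,\Lambda)$ that satisfies Theorem 1 and the norm bounds of Proposition 1, and for which this event has conditional probability at least $u/2$. Extract a subsequence along which $(C_X,\Lambda,\Sigma^{-1})$ converges in moments, and define $e$ as in Lemma 4.

All limiting moments are real. Hence $e$ is the infimum of the limiting errors of fixed real polynomials $P$. Since $r_n\to0$, Theorem 1 gives $\limsup\mathcal E(\hat\Theta)\le e$. This contradicts Lemma 4 and proves the first claim.

Under H3, use Lemma 2 and approximate $1/x$ by polynomials on $[\kappa^{-1},\kappa]$. Every subsequence then has a further subsequence along which, almost surely, the bounds above eventually hold and $(C_X,\Lambda,\Sigma^{-1})$ converges in moments to $(s,\ell,\sigma^{-1})$. Along it $e=\mathcal E^*_{\mathrm{Aug}}$. The two remaining claims follow from Theorem 1 and from Lemma 4 applied conditionally. ∎

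## Appendix D. Proof of Theorem 3

By Pythagoras' theorem, $\mathcal E^*_X-\mathcal E^*_{\mathrm{Aug}}=\|\theta-\theta_0\|_2^2$. Let $w$ be an observable word, and take $Q=\sigma^{-1}w$ in (10). Since $\tau(s\sigma^{-1}w)=\tau(s\theta w)$, we obtain
$$\tau(s\theta w)=\tau(w)+\gamma\sum_{w=AsB}\tau(A)\tau(sB). \tag{11}$$
Apply (11) to $w^*$, take complex conjugates, and subtract the result from (11). This gives
$$\tau\big((s\theta-\theta s)w\big)=\gamma\sum_{w=AsB}\big(\tau(A)\tau(sB)-\tau(As)\tau(B)\big). \tag{12}$$
In the language of [29], the commutator of $s$ and $\theta$ is a multiple of the liberation gradient.

### D.1 Proof of (i)

If $\sigma$ is free from $\ell$, then $\omega$, $\sigma$ and $\ell$ are mutually free. Apply Lemma 3 with $\mathcal M=W^*(\omega,\sigma)$, $\mathcal N=W^*(s)$ and $x=\sigma^{-1}-\theta_0$. It gives $\theta=\theta_0$. In turn, $\theta=\theta_0$ implies that $\theta$ commutes with $s$. It remains to show that commutation implies freeness.

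Suppose that $s\theta=\theta s$. Consider $P=a_1b_1\cdots a_kb_k$, where the $a_i$ are polynomials in $s$ and the $b_i$ are polynomials in $\ell$. Write $P=L_ia_iR_i$. The sum in (12) telescopes over each run of letters $s$. By linearity,
$$0=\sum_{i=1}^k\big(\tau(L_i)\tau(a_iR_i)-\tau(L_ia_i)\tau(R_i)\big). \tag{13}$$

We show by induction on the number of factors that every alternating product of centered factors has trace zero. This is clear for one factor. For an even number of factors, rotate the product into the form $P$. As $L_1=1$, the first term of (13) is $\tau(P)$. Every other term contains the trace of a shorter nonempty alternating product, so $\tau(P)=0$. For an odd number of factors, merge the first and last factors by cyclicity and center their product. This leaves two shorter alternating products. Thus $s$ is free from $\ell$.

Now take free copies $\sigma'$ and $\ell'$ of $\sigma$ and $\ell$, and construct $s'$ from them as in Section 3. Then $s'$ has the law of $s$ and is free from $\ell'$. Hence $(s',\ell')$ and $(s,\ell)$ have the same moments. By Lemma 2, so do $(\sigma',\ell')$ and $(\sigma,\ell)$. Therefore $\sigma$ is free from $\ell$. ∎

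### D.2 Proof of (ii)

After decreasing $\eta$, the second part of Proposition 1 applies for large $n$. In particular $s$ is invertible, and inverses can be approximated uniformly by polynomials. Passing to the limit with Lemma 2, we get
$$\tau(\theta w)=(1-\gamma)\tau(s^{-1}w)+\gamma\sum_{w=AsB}\tau(A)\tau(B)$$
for every observable word $w$. Thus $\mathcal J(s:\ell)=\gamma^{-1}\big(\theta-(1-\gamma)s^{-1}\big)$. Its projection onto $W^*(s)$ is $\mathcal J(s)=\gamma^{-1}\big(\theta_0-(1-\gamma)s^{-1}\big)$. Consequently
$$\|\theta-\theta_0\|_2^2=\gamma^2\|\mathcal J(s:\ell)-\mathcal J(s)\|_2^2=\gamma^2\big(\Phi^*(s:\ell)-\Phi^*(s)\big).\qquad∎$$

### D.3 Proof of (iii)

**Reduction to $D=1$.** Put $\tilde s=D^{-1/2}sD^{-1/2}$ and $\tilde\sigma=D^{-1/2}\sigma D^{-1/2}$. Applying (10) to $D^{-1/2}QD^{-1/2}$ shows that $(\tilde s,\tilde\sigma,\ell)$ also satisfies (10). By Lemma 2, it is a copy of the model of Section 3 built on $(\tilde\sigma,\ell)$, so the proof of (i) applies to it.

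We have $W^*(\tilde s,\ell)=W^*(s,\ell)$, and the projection of $\tilde\sigma^{-1}$ onto this algebra is $\tilde\theta=D^{1/2}\theta D^{1/2}$. Hence $\theta=(as+D)^{-1}$ if and only if $\tilde\theta=(a\tilde s+1)^{-1}$. We may assume that $D=1$.

**Sufficiency.** If $a=0$, then $\sigma=1$ and the claim is clear. Let $0<a<1/(1+\gamma)$. By (i), $\theta=\theta_0$, and we compute $\theta_0$ from a matrix model.

Let $\nu=\lfloor n(1-a)/a\rfloor$, let $Y\in\mathbb R^{d\times\nu}$ be standard Gaussian, and put $\Theta=YY^\top/(\nu+n)$. Since $d/\nu\to\gamma a/(1-a)<1$, the spectrum of $\Theta$ almost surely stays, for large $n$, in a compact subset of $(0,\infty)$. Its empirical law converges to the stated law of $\sigma^{-1}$.

Draw the columns of $X$ from $\mathrm N(0,\Theta^{-1})$. The posterior of $\Theta$ is Wishart with $\nu+n$ degrees of freedom and scale $((\nu+n)I+nC_X)^{-1}$. Its mean is $(I+a_nC_X)^{-1}$, where $a_n=n/(\nu+n)\to a$. For every bounded continuous $f$,
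$$\mathbb E\,\tau_d\big(\Theta f(C_X)\big)=\mathbb E\,\tau_d\big((I+a_nC_X)^{-1}f(C_X)\big).$$
Apply Lemma 2 conditionally on $\Theta$, and use the uniform integrability of $\tau_d(\Theta)$. The limit is $\tau(\sigma^{-1}f(s))=\tau((1+as)^{-1}f(s))$. Hence $\theta_0=(1+as)^{-1}$.

**Necessity.** If $\theta=(1+as)^{-1}$, then $\theta$ commutes with $s$, so $\sigma$ is free from $\ell$ by (i). Put $m_k=\tau(s^k)$. Applying (11) linearly to $as^{k+1}+s^k$ gives
$$(1-a-\gamma a)\,m_{k+1}=m_k+\gamma a\sum_{i=1}^km_im_{k+1-i}+\gamma\sum_{i=0}^{k-1}m_im_{k-i}.$$
For $k=0$ this reads $(1-a-\gamma a)m_1=1$, so $a<1/(1+\gamma)$. The recursion then determines the law of $s$ from $(a,\gamma)$. By Lemma 2, it also determines the law of $\sigma$. This law must therefore be the one found in the sufficiency part. ∎

### D.4 Proof of (iv)

For each $k$, the element without atoms has spectral projections $p_1,\dots,p_k\in W^*(\ell)$ of trace $1/k$ that sum to $1$. They commute with $\sigma$.

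Equation (10) gives $\tau(sx)=\tau(\sigma x)$ for $x\in\mathcal A$. With $Q=psp$, it then gives $\|p(s-\sigma)p\|_2^2=\gamma\,\tau(\sigma p)^2$ for every projection $p\in\mathcal A$. Hence
$$\Big\|\sum_ip_isp_i-\sigma\Big\|_2^2=\gamma\sum_i\tau(\sigma p_i)^2\le\frac{\gamma\kappa^2}{k}.$$
Letting $k\to\infty$ shows that $\sigma\in W^*(s,\ell)$, so $\theta=\sigma^{-1}$.

Finally, suppose that $\sigma=as+D$ with $a>0$. Then $s-\sigma$ lies in $\mathcal A$ and is orthogonal to $\mathcal A$, so it vanishes. This contradicts $\|s-\sigma\|_2^2=\gamma\tau(\sigma)^2>0$. ∎

## Appendix E. Proof of Theorem 4

In this appendix, constants may also depend on $V$ and $\zeta$. We work in the space of symmetric matrices with the Frobenius norm, which has dimension $N\le d^2$. A standard Gaussian vector $\Gamma$ of this space is orthogonally invariant and satisfies $\mathbb P(\|\Gamma\|\le2\sqrt d)\to1$.

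Let $\Theta_B=\mathbb E[\Theta\mid X]$. Every estimator $T$, possibly using independent randomness, satisfies
$$\mathbb E\,\mathcal E(T)=\mathbb E\,\mathcal E(\Theta_B)+\mathbb E\|T-\Theta_B\|_2^2 . \tag{14}$$

Fix $X$ with $\|C_X\|\le K_0$, an event whose probability tends to one. The posterior is $\pi=\mathcal Z^{-1}e^{-dU}\mathbf 1_{\mathsf K}$, where
$$U(\Theta)=\operatorname{tr}V(\Theta,\Lambda)+\frac n{2d}\operatorname{tr}(C_X\Theta)-\Big(\zeta+\frac n{2d}\Big)\log\det\Theta .$$
On $\mathsf K$, the Hessian of $-\log\det$ is at least $\kappa^{-2}$. By H4, $U$ is therefore $\mu$-strongly convex there, with $\mu=\eta/(4\kappa^2)$. For a constant $L\ge\mu$, the gradient $\nabla U$ is $L$-Lipschitz on $\mathsf K$ and has operator norm at most $L$. On $\mathsf K$, it is computed by a program in $(\Theta,C_X,\Lambda)$ with hyperparameter $n/d$.

### E.1 Smoothing the constraint

As in [10], we use the Moreau envelope. For $\epsilon\le\min\{1/64,1/(2L)\}$, let
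$$U_\epsilon(Y)=\min_{\Theta\in\mathsf K}\Big\{U(\Theta)+\frac{\|Y-\Theta\|_{\mathrm F}^2}{2\epsilon}\Big\},$$
and let $p(Y)$ be the minimizer. By standard properties of this envelope, $U_\epsilon\le U$ on $\mathsf K$, the function $U_\epsilon$ is $\mu/2$-strongly convex, and $p$ is $1$-Lipschitz. The gradient $\nabla U_\epsilon(Y)=(Y-p(Y))/\epsilon$ is $1/\epsilon$-Lipschitz. Put $\pi_\epsilon=\mathcal Z_\epsilon^{-1}e^{-dU_\epsilon}$.

**Lemma 5.** *For large $d$, $\;d^{-1}W_2^2(\pi,\pi_\epsilon)\le C(\sqrt\epsilon+d^{-2})$.*

*Proof.* Talagrand's inequality [22] states that $W_2^2(\cdot,\nu)\le(2/m)\operatorname{KL}(\cdot\,\|\,\nu)$ when $\nu$ is $m$-strongly log-concave. Since $U_\epsilon\le U$ on $\mathsf K$,
$$W_2^2(\pi,\pi_\epsilon)\le\frac4{\mu d}\operatorname{KL}(\pi\,\|\,\pi_\epsilon)\le\frac4{\mu d}\log\frac{\mathcal Z_\epsilon}{\mathcal Z}.$$

Let $\varphi$ be the density of $\sqrt{\epsilon/d}\,\Gamma$, and let $\mathsf B=\{B:\|B\|\le2\sqrt\epsilon\}$. For large $d$, we have $\int_{\mathsf B}\varphi\ge1/2$. By the symmetry of $\mathsf B$ and the inequality $\cosh\ge1$, every symmetric $A$ satisfies
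$$\int_{\mathsf B}\varphi(A-B)\,\mathrm dB\ge\tfrac12\exp\big(-d\|A\|_{\mathrm F}^2/(2\epsilon)\big).$$

Put $u=4\sqrt\epsilon\le1/2$ and $T(Y)=(1-u)Y+uI$. For $p\in\mathsf K$ and $B\in\mathsf B$, the matrix $T(p)+B=(1-u)p+u(I+B/u)$ lies in $\mathsf K$, because $\kappa\ge2$. It is within $Cu$ of $p$ in operator norm, so $U(T(p)+B)\le U(p)+Cud$.

Let $g=e^{-dU}\mathbf 1_{\mathsf K}$ and $p=p(Y)$. Restricting the convolution integral to $T(p)+\mathsf B$ gives
$$(g*\varphi)(T(Y))\ge e^{-dU(p)-Cud^2}\int_{\mathsf B}\varphi\big((1-u)(Y-p)-B\big)\,\mathrm dB\ge\tfrac12e^{-Cud^2}e^{-dU_\epsilon(Y)} .$$
Integrating over $Y$ yields $(1-u)^{-N}\mathcal Z\ge\frac12e^{-Cud^2}\mathcal Z_\epsilon$. Hence $\log(\mathcal Z_\epsilon/\mathcal Z)\le C\sqrt\epsilon\,d^2+\log2$. ∎

### E.2 A sampler of bounded length

We use the following consequence of [8, Theorem 1]. Let $f$ be $m$-strongly convex on $\mathbb R^N$ with $M$-Lipschitz gradient, and let $\nu\propto e^{-f}$. The law $\nu_k$ of the $k$-th iterate of the Langevin algorithm with step $h'\le1/M$ satisfies
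$$W_2(\nu_k,\nu)\le(1-mh')^kW_2(\nu_0,\nu)+2(M/m)\sqrt{h'N}.$$

Apply this to $f=dU_\epsilon$ and $h'=h/d$, with $h\le\epsilon$. With independent copies $\Gamma_k$ of $\Gamma$, the iteration is
$$Y_0=I,\qquad Y_{k+1}=\Big(1-\frac h\epsilon\Big)Y_k+\frac h\epsilon\,p(Y_k)+\sqrt{2h}\,\frac{\Gamma_k}{\sqrt d}. \tag{15}$$
Combining the bound with Lemma 5, we obtain
$$d^{-1/2}W_2(\operatorname{law}Y_k,\pi)\le C(\epsilon^{1/4}+d^{-1})+C(1-\mu h/2)^k+\frac{4\sqrt h}{\epsilon\mu}.$$

Fix $v\in(0,1)$. Choose $\epsilon$, then $h$, then $k$, all independent of $n$ and $X$, so that the right-hand side is at most $v$ for large $n$. The conditional mean of $Y_k$ is then within $v$ of $\Theta_B$ in $\|\cdot\|_2$, and its conditional variance is at most $(\kappa+1)^2$. The average $\bar Y$ of a large fixed number of independent runs therefore satisfies
$$\mathbb E\big[\|\bar Y-\Theta_B\|_2^2\mid X\big]\le4v^2 .$$

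### E.3 Conclusion of the proof

The optimality condition for $p(Y)$ says that it is the fixed point of $\Theta\mapsto\Pi(Y-\epsilon\nabla U(\Theta))$. This map is a contraction of $\mathsf K$ with ratio at most $1/2$. Iterating it $j$ times from $I$ gives a program that is within $\kappa2^{-j}$ of $p(Y)$ in $\|\cdot\|_2$, uniformly in $Y$.

The update (15) is $1$-Lipschitz in $Y_k$. Using this program in place of $p$ therefore changes $\bar Y$ by at most $k\kappa2^{-j}$, which is at most $v$ for a fixed large $j$.

Let $F$ be the projection of the modified average onto $\mathsf K$. It is a matrix program with noise matrices $\Gamma_k/\sqrt d$. Since $F$ and $\Theta_B$ both lie in $\mathsf K$, the event $\|C_X\|>K_0$ contributes $o(1)$, and
$$\mathbb E\|F-\Theta_B\|_2^2\le9v^2+o(1).$$

Theorem 2 holds for every deterministic sequence of matrices $\Sigma\in\mathsf K$, and hence uniformly over $\mathsf K$. The errors of $\hat\Theta$ and $F$ are at most $\kappa^2$. We may thus integrate over the prior and use (14) to obtain
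$$\mathbb E\,\mathcal E(\Theta_B)\le\mathbb E\,\mathcal E(\hat\Theta)\le\mathbb E\,\mathcal E(F)+o(1)\le\mathbb E\,\mathcal E(\Theta_B)+9v^2+o(1). \tag{16}$$
As $v$ is arbitrary, the first claim follows.

If H3 holds under the prior, pass to subsequences along which it holds almost surely, and apply Theorem 2 conditionally on $\Sigma$. This gives
$$\limsup\mathbb E\,\mathcal E(\hat\Theta)\le\mathcal E^*_{\mathrm{Aug}}\le\liminf\mathbb E\,\mathcal E(F).$$
Together with (16), and letting $v\to0$, this shows that the Bayes risk converges to $\mathcal E^*_{\mathrm{Aug}}$. ∎
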